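# Spectral Networks on a d-Dimensional Manifold Reach Their Full Expressive Power at Depth 3d+2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing networks on graphs separate exactly what color refinement separates, and the depth they need grows with the graph. We determine the separating power of their continuum counterparts, manifold neural networks built from spectral filters of a Laplacian. For every closed $d$-dimensional manifold and every continuous input signal, whatever can be distinguished at some depth can be distinguished at depth $3d+2$. The bound does not involve curvature, volume, topology, density or signal, and no such bound holds on trees of bounded degree. The sets of indistinguishable points form the coarsest metric measure foliation on whose leaves the signal is constant. On surfaces with uniform density and a nonconstant signal, the networks see exactly the universal cover. In particular, spherical networks with eight layers of isotropic filters approximate every continuous $O(3)$-equivariant operator.

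## 1 Introduction

The expressive power of graph neural networks (GNNs) is well understood. Message-passing networks separate the same vertices as color refinement, also called the Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019). This identifies the functions that GNNs can approximate and the inputs on which they fail. It also shows that their depth cannot be fixed in advance.

Manifold neural networks (MNNs) replace the graph by a Riemannian manifold, and neighborhood aggregation by functions of a Laplacian (Perlmutter et al., 2020; Wang et al., 2021). They arise as large-sample limits of spectral GNNs on point clouds. On the sphere they are the networks with isotropic filters of Esteves et al. (2018). To our knowledge, it has been unknown which points and signals they can tell apart, and how many layers this takes.

The question bears on architecture design. Anisotropic filters and gradient features were introduced to overcome the limitations of isotropic filters (de Haan et al., 2021; Sharp et al., 2022). The experiments of Defferrard et al. (2020), however, suggest that anisotropy may be unnecessary on the sphere.

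We answer the question for all closed manifolds and all continuous signals, with no genericity or analyticity assumption. At unlimited depth, the answer resembles the one for graphs. At finite depth it does not: the hierarchy collapses after a number of layers that depends only on the dimension.

### 1.1 Contributions

1. Theorem 1 shows that on a $d$-dimensional manifold, networks of depth $3d+2$ separate everything that networks of any depth separate. Proposition 1 shows that bounded-degree trees admit no such bound, even with arbitrary spectral filters.
2. Theorem 2 characterizes indistinguishable points and indistinguishable manifolds by an optimal transport condition.
3. Theorem 3 shows that MNNs determine exactly the universal cover in two cases: when some features are injective on an open set, and on uniformly weighted surfaces with any nonconstant input. The second statement fails in every dimension $d\ge3$.
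4. Corollary 1 shows that depth $3d+2$ approximates every deeper network, and that isotropic networks of depth eight are universal on $S^2$.

### 1.2 Notation

A *manifold* $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\geq 1$. It carries a probability measure $\mu=\rho\,\mathrm{vol}$, with $\rho$ smooth and positive, and a continuous signal $F:\mathcal M\to\mathbb R^C$. Its Laplacian is
$$\mathcal Lf=-\rho^{-1}\operatorname{div}(\rho\nabla f).$$
This covers every operator $-\rho^{-1}\operatorname{div}(a\nabla f)$ with smooth $a>0$, after multiplying the metric by $\rho/a$ and keeping $\mu$. We write $\pi_\lambda$ for the projection onto the $\lambda$-eigenspace and $P_t=e^{-t\mathcal L}$ for the heat semigroup.

We compare $\mathcal M$ with a second manifold $\mathcal M'$, of any dimension, with measure $\mu'$ and signal $F'$. The symbol $\mathcal N$ denotes either $\mathcal M$ or the disjoint union $\mathcal M\sqcup\mathcal M'$. On the union, $\mu$, $\rho$, $F$ and all operators are defined componentwise, and points of different components are at infinite distance. The quadratic Wasserstein distance is $W_2$.

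### 1.3 Organization

Section 2 reviews earlier work, defines the networks and recalls four classical tools. Section 3 defines color refinement and equitable partitions on manifolds. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Color Refinement and Graph Neural Networks

Color refinement repeatedly splits the vertices of a graph according to the multiset of colors among their neighbors. It stops at the coarsest equitable partition. Two graphs of equal order are indistinguishable exactly when they have a common equitable partition (Ramana et al., 1994), and the final color of a vertex encodes its rooted universal cover (Angluin, 1980).

On $n$ vertices the process can take $n-1$ rounds (Kiefer and McKay, 2020). Spectral invariant GNNs also form a strict hierarchy in depth (Gai et al., 2025).

For limits of dense graphs, separating power has been studied by Keriven et al. (2021), Grebík and Rocha (2022), and Böker et al. (2023). These works concern integral operators. They do not give a Riemannian description of the colors or a bound on depth.

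### 2.2 Spectral Networks on Manifolds

A *filter* is a function $w=c+w_0$ on $[0,\infty)$, where $c$ is a constant and $(1+\lambda)^nw_0(\lambda)$ is bounded for every $n$. It defines a bounded operator on continuous functions,
$$w(\mathcal L)f=cf+\sum_\lambda w_0(\lambda)\pi_\lambda f .$$
Bandlimited filters, heat kernels and diffusion wavelets are of this form.

Fix a continuous activation $\sigma$ that is not a polynomial. A *network of depth $K$* has finitely many channels in each layer, given by
$$f^{(0)}_k=\sigma\Big(b^{(0)}_k+\sum_i a_{i,k}F_i\Big),\qquad f^{(\ell+1)}_k=\sigma\Big(b^{(\ell+1)}_k+\sum_i w^{(\ell)}_{i,k}(\mathcal L)f^{(\ell)}_i\Big),\quad 0\le\ell<K. \tag{1}$$
Thus depth counts the filtering layers. The *output* is an affine combination of the $f_k^{(K)}$, and the *pooled output* is its integral. The same parameters can be used on every manifold.

The layers in (1) are the filter-combine layers of Johnson et al. (2023), with the linear steps merged and a bias added. That paper also proposes polynomials in the heat kernel as filters. We call (1) a *heat network* if all of its filters are polynomials in $e^{-\lambda}$.

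### 2.3 Function Algebras Preserved by the Laplacian

The closest geometric work concerns algebras of functions that are exactly invariant under $\mathcal L$. Watson (1973) showed that surjective maps commuting with Laplacians are Riemannian submersions with minimal fibers. Lytchak and Radeschi (2018) showed that averaging over the leaves of a singular Riemannian foliation with basic mean curvature commutes with the Laplacian. Mendes and Radeschi (2020) put Laplacian-invariant algebras on round spheres in correspondence with decompositions into equidistant submanifolds, and Lin et al. (2025) extended this beyond spheres.

Our Theorem 2 is a correspondence of this kind, and that idea belongs to these authors. Moving leaves along normal geodesics is also a standard technique in that literature (Alexandrino and Töben, 2008). Our difficulty is that the functions available at finite depth are not known to be invariant. Each use of $\mathcal L$ costs a layer, and we must bound the total cost.

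### 2.4 Tools from Geometric Analysis

**(T1) Varadhan's formula** (Varadhan, 1967; Norris, 1997). The heat kernel satisfies $-4t\log p_t(x,y)\to\operatorname{dist}(x,y)^2$ as $t\to0$, uniformly on $\mathcal M\times\mathcal M$.

**(T2) Egorov's theorem** (Zworski, 2012, Chapters 14 and 15). Let $\mathrm{Op}_\hbar$ be a semiclassical quantization, $U_\hbar=e^{-i\hbar\mathcal L/2}$, and $\Phi$ the time-one geodesic flow on $T^*\mathcal M$. For $a\in C_c^\infty(T^*\mathcal M)$,
$$\|U_\hbar^*\mathrm{Op}_\hbar(a)U_\hbar-\mathrm{Op}_\hbar(a\circ\Phi)\|_{L^2\to L^2}=O(\hbar).$$
The weight $\rho$ is harmless: conjugation by $\rho^{1/2}$ turns $\mathcal L$ into $-\Delta+V$ with $V$ smooth, and $V$ changes the propagator by $O(\hbar)$. We also use two basic rules of the calculus. For smooth real $f$ and $\theta$,
$$f\,\mathrm{Op}_\hbar(a)=\mathrm{Op}_\hbar(fa)+O_{L^2\to L^2}(\hbar),\qquad \mathrm{Op}_\hbar(a)e^{i\theta/\hbar}=a(x,d\theta(x))e^{i\theta/\hbar}+O_{L^2}(\hbar).$$

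**(T3) Unique continuation** (Aronszajn, 1957). On a connected, possibly noncompact, smooth weighted Riemannian manifold, a solution of $\mathcal Lu=\lambda u$ that vanishes on a nonempty open set vanishes identically.

**(T4) Normal geodesics** (Sakai, 1996; Gray, 2004). Let $Z$ be a compact submanifold meeting every component of $\mathcal N$. Call a normal vector $\zeta$ *minimizing* if $\operatorname{dist}(\exp\zeta,Z)=|\zeta|$.

- Every point is the image of a minimizing vector.
- If $\zeta$ is minimizing, the normal exponential map has invertible differential at $t\zeta$ for $0\le t<1$.
- These vectors $t\zeta$ form an open set, which is mapped diffeomorphically onto an open set $O_Z$ of full measure. Points of $O_Z$ have a unique nearest point in $Z$.
- Wherever the differential is invertible, the gradient of $|\zeta|^2/2$ in the pulled-back metric is the radial vector field (Gauss's lemma).

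## 3 Color Refinement on Manifolds

We refine colors by recording how much heat from each color reaches a point.

**Definition 1 (Heat refinement).** For $x,y\in\mathcal N$, write $x\sim_0y$ if $F(x)=F(y)$. Given $\sim_k$, let $\mathcal A_k$ be the algebra of continuous real functions that are constant on its classes. Set
$$x\sim_{k+1}y\iff P_tf(x)=P_tf(y)\quad\text{for all }f\in\mathcal A_k,\ t>0.$$
Write $x\sim_\infty y$ if $x\sim_ky$ for all $k$. Let $\mathcal S_k=\mathcal A_k\cap C^\infty(\mathcal N)$.

Each relation is closed. Letting $t\to0$ shows that $\sim_{k+1}$ refines $\sim_k$.

**Lemma 1.** *Outputs of networks of depth $k$ lie in $\mathcal A_k$, and outputs of heat networks of depth $k$ are uniformly dense in $\mathcal A_k$. The eigenfunctions $\pi_\lambda f$, $f\in\mathcal A_k$, lie in $\mathcal S_{k+1}$ and separate the classes of $\sim_{k+1}$.*

Hence $x\sim_ky$ exactly when no network of depth $k$ separates $x$ from $y$. We next describe the stable colorings without reference to $\mathcal L$.

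**Definition 2 (Equitable partitions).** An *equitable partition* of $\mathcal N$ is a family of probability measures $(\nu_x)_{x\in\mathcal N}$ such that

- (E1) $x\in\operatorname{supp}\nu_x$, and $\nu_y=\nu_x$ for every $y\in\operatorname{supp}\nu_x$;
- (E2) $W_2(\nu_x,\nu_y)\le\operatorname{dist}(x,y)$ for all $x,y$;
- (E3) $\int\nu_x\,d\mu(x)=\mu$.

Its *cells* are the supports of the $\nu_x$.

The cells partition $\mathcal N$, and the $\nu_x$ are the conditional measures. By (E2), one cell can be transported onto another at a cost equal to the least distance between them. These are the metric measure foliations of Galaz-García et al. (2018), with a measure specified on every leaf.

**Lemma 2.** *If $F$ is constant on the cells of an equitable partition, then each cell lies in one class of $\sim_\infty$.*

Lemmas 1 and 2 are proved in Appendix A.

### 3.1 Examples of Equitable Partitions

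#### 3.1.1 Orbits

The orbits of a compact group of measure-preserving isometries form an equitable partition. Here $\nu_x$ is the image of Haar measure.

#### 3.1.2 Coverings

Let $\mathcal M'\to\mathcal M$ be a finite Riemannian covering, with the density lifted and normalized. A point of $\mathcal M$ together with its fiber forms a cell. Half of the mass sits on the point, and the other half is spread uniformly over the fiber.

#### 3.1.3 Deformed Spheres

For $d\ge3$, write the points of $S^d$ as $(\omega\cos t,\eta\sin t)$, with $\omega\in S^1$, $\eta\in S^{d-2}$ and $t\in[0,\pi/2]$. For $\psi\in C_c^\infty(0,\pi/2)$, define
$$g_\psi=dt^2+\alpha(t)^2g_{S^1}+\beta(t)^2g_{S^{d-2}},\qquad \alpha=e^{(d-2)\psi}\cos t,\quad\beta=e^{-\psi}\sin t .$$
Let $\mathcal M=(S^d,g_0)$ and $\mathcal M'=(S^d,g_\psi)$, both with uniform measure and signal $\cos 2t$.

The volume element $\alpha\beta^{d-2}$ does not depend on $\psi$, and changing $t$ to $t'$ with $(\omega,\eta)$ fixed moves every point by $|t-t'|$. So the level sets of $t$ in $\mathcal M\sqcup\mathcal M'$ form an equitable partition. By Lemma 2, every network computes the same function of $t$ on both spheres. They are not isometric when $\psi\neq0$, since the sectional curvature $-\alpha''/\alpha$ is then not identically one.

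## 4 Expressivity Analysis

Our main result bounds the depth at which refinement stops. Two points of one manifold are compared by taking $\mathcal M'$ to be a copy of $\mathcal M$.

**Theorem 1.** *Let $\dim\mathcal M=d$, and let $\mathcal M'$ have any dimension.*

1. *If some network has different outputs at $x\in\mathcal M$ and $y\in\mathcal M'$, then so does a heat network of depth $3d+2$.*
2. *If some network has different pooled outputs on $\mathcal M$ and $\mathcal M'$, then so does a heat network of depth $3d+1$.*

Spectral filters have unbounded range, but this alone does not explain the theorem. The following is proved in Appendix F.

**Proposition 1.** *Consider networks (1) on the complete $4$-ary tree of height $h\geq1$, with arbitrary functions of the graph Laplacian as filters. There are two signals whose outputs at the root differ for some network of depth $h$, but for no network of smaller depth.*

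The proof of Theorem 1 has three parts.

1. The dimension of a typical color class can drop at most $d$ times. So it stays constant over several consecutive layers.
2. During those layers, normal geodesics carry a typical class into classes of the *previous* layer. Unique continuation then recovers the lost layer.
3. A class may have arbitrarily many connected components, which could in principle split off one at a time. Because transport loses no layer, all typical classes have equally many components. This forces the partition to be equitable.

The second part rests on the next lemma, proved in Appendix B. It says that two layers of isotropic filters can read a feature at a point chosen by direction.

**Lemma 3.** *If $\theta\in\mathcal S_k$ and $f\in\mathcal S_{k+1}$, then $x\mapsto f(\exp_x\nabla\theta(x))$ lies in the $L^2$ closure of $\mathcal A_{k+2}$.*

The same argument identifies the final coloring. Theorems 1 and 2 are proved together in Appendix C.

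**Theorem 2.** *The classes of $\sim_\infty$ on $\mathcal M$ are the cells of the coarsest equitable partition on whose cells $F$ is constant. Moreover, the following are equivalent.*

1. *Every network has the same pooled output on $\mathcal M$ and $\mathcal M'$.*
2. *There are $x\in\mathcal M$ and $y\in\mathcal M'$ with $x\sim_\infty y$.*
3. *$\mathcal M\sqcup\mathcal M'$ has an equitable partition such that the signal is constant on each cell and each cell meets both manifolds.*

The deformed spheres of Section 3.1.3 show that indistinguishable manifolds need not be even locally isometric. In two natural situations, however, coverings are the only ambiguity. See Appendix D for the proof.

**Theorem 3.** *Let $\mathcal M$ and $\mathcal M'$ both have dimension $d$, and assume one of the following.*

- *(a) The signal $F$, or the tuple of channels of some network, is injective on a nonempty open subset of $\mathcal M$.*
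- *(b) $d=2$, both densities are constant, and $F$ is not constant.*

*Let $x\in\mathcal M$ and $y\in\mathcal M'$. Then $x\sim_\infty y$ if and only if there is an isometry between the universal covers that sends a lift of $x$ to a lift of $y$, preserves the lifted signals, and preserves the lifted densities up to a constant factor.*

In particular, pooled heat networks of depth seven classify uniformly weighted surfaces homeomorphic to $S^2$, together with their nonconstant signals, up to isometry.

Separation yields approximation through the Stone–Weierstrass theorem, as in the GNN literature (Chen et al., 2019; Azizian and Lelarge, 2021). The details are in Appendix E.

**Corollary 1.** *Fix $\mathcal M$ and a compact set of signals $\mathcal K\subset C(\mathcal M,\mathbb R^C)$. Approximation below is uniform over $(F,x)\in\mathcal K\times\mathcal M$.*

1. *Every network can be approximated by heat networks of depth $3d+2$.*
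2. *If $\mathcal M$ is the round sphere $S^2$ with uniform density, then every continuous $O(3)$-equivariant operator $C(S^2,\mathbb R^C)\to C(S^2)$ can be approximated by heat networks of depth eight.*

All networks (1) on $S^2$ are $O(3)$-equivariant. So, in terms of approximation, sensitivity to orientation is the only thing they lose relative to general rotation-equivariant networks.

**Remark 1.** Suppose that we allow arbitrary bounded filters acting on $L^2$, with a Lipschitz activation. The $L^2$ closure of $\bigcup_k\mathcal A_k$ is preserved by every $\pi_\lambda$ and by the activation, so it contains all outputs. These networks therefore distinguish no additional manifolds after pooling.

## 5 Conclusions

We have characterized what spectral networks can distinguish on closed manifolds, and shown that depth $3d+2$ suffices to distinguish it. The results give no bound on width or filter degree, so deeper or anisotropic networks may still be much more efficient. We do not know whether $3d+2$ is optimal, or whether a bound independent of $d$ exists.

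## Appendix A: The Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $f\in\mathcal A_k$ and $x,y\in\mathcal N$, put $c_\lambda=\pi_\lambda f(x)-\pi_\lambda f(y)$. These coefficients and the eigenvalue counting function grow at most polynomially, and
$$P_tf(x)-P_tf(y)=\sum_\lambda e^{-t\lambda}c_\lambda .$$
If some $c_\lambda$ is nonzero, the smallest such $\lambda$ dominates as $t\to\infty$. Thus three conditions are equivalent: the sum vanishes for all $t>0$; it vanishes for all positive integers $t$; all $c_\lambda$ vanish.

This proves the claim about eigenfunctions. It also gives $w(\mathcal L)\mathcal A_k\subset\mathcal A_{k+1}$ for every filter, so outputs of depth $k$ lie in $\mathcal A_k$ by induction.

By Leshno et al. (1993), linear combinations of the functions $z\mapsto\sigma(b+a\cdot z)$ are dense in the continuous functions on any compact subset of Euclidean space. This gives density for $k=0$.

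Suppose that density holds at depth $k$. Then the functions $P_nu$, with $n\geq1$ an integer and $u$ an output of a heat network of depth $k$, separate the classes of $\sim_{k+1}$. By Stone–Weierstrass, polynomials in these functions are dense in $\mathcal A_{k+1}$. Each such polynomial is approximated by running finitely many networks in parallel and adding one layer. ∎

**Proof of Lemma 2.** Let $\mathcal A$ be the algebra of continuous functions that are constant on cells, and put $Tu(x)=\int u\,d\nu_x$. By (E1) and (E2), $T$ maps $C(\mathcal N)$ into $\mathcal A$, and $T(hu)=hTu$ for $h\in\mathcal A$. By (E3), $\int hTu\,d\mu=\int hu\,d\mu$. So $T$ extends to the orthogonal projection onto the $L^2$ closure of $\mathcal A$.

For smooth $u$, and $p,q$ in the same component,
$$|u(p)-u(q)|\le|\nabla u(p)|\operatorname{dist}(p,q)+C_u\operatorname{dist}(p,q)^2.$$
Integrating against an optimal coupling of $\nu_x$ and $\nu_y$ gives
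$$|Tu(x)-Tu(y)|\le\big(T|\nabla u|^2(x)\big)^{1/2}\operatorname{dist}(x,y)+C_u\operatorname{dist}(x,y)^2 .$$
Hence $Tu$ is Lipschitz, and $|\nabla Tu|^2\le T|\nabla u|^2$ almost everywhere. By (E3), $\|\nabla Tu\|_2\le\|\nabla u\|_2$. This inequality extends to $H^1$ by density.

Let $Th=h$ and $s>0$. The function $u=(1+s\mathcal L)^{-1}h$ is the unique minimizer of $\|u-h\|_2^2+s\|\nabla u\|_2^2$. Replacing $u$ by $Tu$ increases neither term, so $Tu=u$. Since $P_t=\lim_n(1+t\mathcal L/n)^{-n}$ strongly, $P_t$ preserves the range of $T$.

For $h\in\mathcal A$, the continuous functions $TP_th$ and $P_th$ therefore coincide, so $P_t\mathcal A\subset\mathcal A$. We have $\mathcal A_0\subset\mathcal A$ by assumption. If $\mathcal A_k\subset\mathcal A$, then each cell lies in one class of $\sim_{k+1}$, so $\mathcal A_{k+1}\subset\mathcal A$. ∎

## Appendix B: The Proof of Lemma 3

Let $\mathcal H_k$ be the complex $L^2$ closure of $\mathcal A_k$. By Lemma 1, every bounded function of $\mathcal L$ maps $\mathcal H_k$ into $\mathcal H_{k+1}$. Multiplication by an element of $\mathcal A_k+i\mathcal A_k$ preserves $\mathcal H_j$ for $j\ge k$. With $u_\hbar=e^{i\theta/\hbar}$, it follows that
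$$\overline{u_\hbar}\;U_\hbar^*\big(f\,U_\hbar u_\hbar\big)\in\mathcal H_{k+2}. \tag{2}$$

Choose $\chi\in C_c^\infty(T^*\mathcal N)$ that depends only on $|\xi|$ and equals one for $|\xi|\le\max|d\theta|$. Since $\chi\circ\Phi=\chi$, (T2) gives $U_\hbar^*\mathrm{Op}_\hbar(\chi)U_\hbar u_\hbar=u_\hbar+O(\hbar)$. Equivalently, $U_\hbar u_\hbar=\mathrm{Op}_\hbar(\chi)U_\hbar u_\hbar+O(\hbar)$. Applying (T2) again, with all errors measured in $L^2$,
$$U_\hbar^*fU_\hbar u_\hbar=\mathrm{Op}_\hbar\big((f\chi)\circ\Phi\big)u_\hbar+O(\hbar)=f(\exp_x\nabla\theta(x))\,u_\hbar+O(\hbar).$$
So (2) converges in $L^2$ to $f(\exp_x\nabla\theta(x))$. Taking real parts finishes the proof. ∎

## Appendix C: The Proofs of Theorems 1 and 2

Say that $\mathcal N$ is *linked at level $k$* if every class of $\sim_k$ meets every component. This implies the same at all lower levels, and it always holds when $\mathcal N=\mathcal M$. Both theorems follow from the next statement.

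**Theorem 4.** *Let $d=\dim\mathcal M$, and suppose that $\mathcal N$ is linked at level $3d+1$. Then $\sim_{3d+2}$ equals $\sim_\infty$. Its classes are the cells of an equitable partition, and each meets every component.*

### C.1 Two Preliminary Lemmas

**Lemma 4.**

1. *If $f,h\in\mathcal S_k$, then $\mathcal Lf$ and $\langle\nabla f,\nabla h\rangle$ lie in $\mathcal S_{k+1}$.*
2. *Each class of $\sim_k$ is the zero set of a function in $\mathcal A_k$. If the zero set $Z$ of any function in $\mathcal A_k$ meets every component, then $\operatorname{dist}(\cdot,Z)\in\mathcal A_{k+1}$.*
3. *If $x\sim_{k+1}y$ for some $x\in\mathcal M$ and $y\in\mathcal M'$, then $\int_{\mathcal M}f\,d\mu=\int_{\mathcal M'}f\,d\mu'$ for all $f\in\mathcal A_k$. This identity in turn implies that $\mathcal N$ is linked at level $k$.*

*Proof.* For (1), use $\mathcal Lf=\lim_{t\to0}(f-P_tf)/t$ and $2\langle\nabla f,\nabla h\rangle=f\mathcal Lh+h\mathcal Lf-\mathcal L(fh)$.

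For (2), take a dense sequence $(h_i)$ in $\mathcal A_k$. The class of $x$ is the zero set of $\sum_i2^{-i}\min\{1,|h_i-h_i(x)|\}$. Now let $Z=f^{-1}(0)$ with $f\in\mathcal A_k$, and put $f_\varepsilon=(\varepsilon-|f|)_+$. By (T1),
$$-4t\log P_tf_\varepsilon(x)\to\operatorname{dist}(x,\{|f|<\varepsilon\})^2\qquad(t\to0).$$
The left side is constant on classes of $\sim_{k+1}$. Letting $\varepsilon\to0$ gives the claim.

For (3), let $t\to\infty$ in $P_tf(x)=P_tf(y)$. If a class $f^{-1}(0)$ missed one component, then for small $\varepsilon$ the function $f_\varepsilon$ would vanish there and have positive integral on the other. ∎

Define
$$r_k(x)=\dim\{\nabla f(x):f\in\mathcal S_k\},\qquad r_k=\max_xr_k(x).$$
The function $r_k(\cdot)$ is lower semicontinuous and nondecreasing in $k$. It can be read from Gram matrices, so by Lemma 4(1) it is constant on classes of $\sim_{k+1}$. We will use the following observation.

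**(O)** Let $k\ge1$. Suppose that $f\in\mathcal S_k^s$ has independent gradients on an open set $V$ on which $r_k(\cdot)\le s$. Then each connected component of a level set of $f|_V$ lies in one class of $\sim_k$.

Indeed, every function in $\mathcal S_k$ has its gradient in the span of the $\nabla f_i$ on $V$, and $\mathcal S_k$ separates classes by Lemma 1.

**Lemma 5.** *If $\mathcal N$ is linked at level $k$ and $r_k\ge1$, then $r_k\le d$ and the set $\{x:r_{k+1}(x)\ge r_k\}$ is dense.*

*Proof.* Put $r=r_k$, and take $f\in\mathcal S_k^r$ of rank $r$ at some point. Its image has interior, so by Sard's theorem it contains a regular value, which we may take to be $0$. Then $Z=f^{-1}(0)$ is a compact submanifold of codimension $r$. As a union of classes, it meets every component. In particular $r\le d$.

For $x\in O_Z$ with nearest point $p$, write $x=\exp_p\sum_i\xi_i(x)\nabla f_i(p)$ using its minimizing vector. By (T4), $\xi:O_Z\to\mathbb R^r$ is a submersion. For small $b\in\mathbb R^r$, put
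$$\varphi_x(b)=\tfrac12\operatorname{dist}(x,f^{-1}(b))^2.$$
We claim that $\nabla\varphi_x(0)=-\xi(x)$.

Trivialize $f$ near $Z$ by a map $z(q,b)$ with $z(q,0)=q$ and $f(z(q,b))=b$. Then $\varphi_x(b)=\min_{q\in Z}Q(q,b)$, where $Q(q,b)=\frac12\operatorname{dist}(x,z(q,b))^2$. The geodesic from $p$ to $x$ minimizes beyond $x$, so $Q$ is smooth near $(p,0)$. The first variation formula gives $\nabla_bQ(p,0)=-\xi(x)$. Minimizers $q_b$ tend to $p$ as $b\to0$, and
$$Q(q_b,b)-Q(q_b,0)\le\varphi_x(b)-\varphi_x(0)\le Q(p,b)-Q(p,0).$$
Both bounds equal $-\xi(x)\cdot b+o(|b|)$, which proves the claim.

By Lemma 4(2), $\varphi_x$ depends only on the $\sim_{k+1}$ class of $x$. Hence so does $\xi(x)$. In any nonempty open subset of $O_Z$, choose a point where $r_{k+1}(\cdot)$ takes its largest value $s$. By (O), the class of this point contains a submanifold of $O_Z$ of codimension $s$. The submersion $\xi$ is constant on it, so $s\ge r$. ∎

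### C.2 The Proof of Theorem 4

If $r_1=0$, then $F$ is constant on each component, and the constants agree because $\mathcal N$ is linked. The partition with one cell is equitable, and Lemma 2 finishes the proof.

Otherwise the $d+1$ numbers $r_1\le r_4\le\dots\le r_{3d+1}$ lie in $\{1,\dots,d\}$. Choose $k\le3d-2$ with $r_k=r_{k+3}=:r$, and put
$$j=k+1,\qquad m=j+2\le3d+1,\qquad\Omega=\{x:r_j(x)=r\}.$$
The set $\Omega$ is open, is a union of classes of $\sim_{j+1}$, and is dense by Lemma 5. Below, *class* without qualification means a class of $\sim_m$.

**Step 1: Regular classes.** Let $Z$ be the class of $x\in\Omega$. Choose $f\in\mathcal S_j^r$ with $f(x)=0$ and with gradients orthonormal at $x$. By Lemma 4(1), both properties hold on all of $Z$. Since $r_m=r$, (O) shows that $Z$ is open in $f^{-1}(0)$. Thus $Z$ is a compact submanifold of codimension $r$. Let $n(x)$ be its number of components.

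A neighborhood of $Z$ is diffeomorphic to $Z\times B$, where $B\subset\mathbb R^r$ is a small ball and $f$ is the projection to $B$. By (O), each component of $Z\times\{b\}$ lies in one class. The relation $\sim_m$ is closed and $\mathcal N$ is compact, so the classes of points sufficiently close to $Z$ stay in this neighborhood. Each of them lies in one slice, since $f$ is constant on classes. Hence $n\le n(x)$ near $Z$.

Let $G\subset\Omega$ be the open set of points near which $n$ is constant. It is dense, because a minimizer of $n$ over any nonempty open subset of $\Omega$ belongs to $G$. If $x\in G$, then after shrinking $B$,
$$\text{every slice }Z\times\{b\}\text{ is a single class.} \tag{3}$$
In particular, $G$ is a union of classes, which we call *regular*.

On a regular class $Z$, let $\nu_Z$ be the probability measure proportional to $\rho\,\mathrm{vol}_Z$. Put $\nu_x=\nu_Z$ for $x\in Z$. By (3), $x\mapsto\nu_x$ is weakly continuous on $G$.

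For a regular class $Z$, with $f$ as above, the normal exponential map is
$$E(p,v)=E_v(p)=\exp_p\sum_{a=1}^rv_a\nabla f_a(p),\qquad(p,v)\in Z\times\mathbb R^r .$$

**Step 2: Each set $E_v(Z)$ lies in one class of $\sim_{j+1}$.** Let $h\in\mathcal S_{j+1}$ and $\theta=v\cdot f$. By Lemma 3, the continuous function $h(\exp\nabla\theta)$ is an $L^2$ limit of elements of $\mathcal A_m$. By (3), these depend only on $b$ in $Z\times B$, and so does their limit. Taking $b=0$ shows that $h\circ E_v$ is constant.

For small $v$, the set $E_v(Z)$ lies in $Z\times B$ and $f$ is constant on it. By (3), it then lies in one class of $\sim_m$.

**Step 3: The geometry in normal coordinates.** Let $D$ be the set of $v\in\mathbb R^r$ such that $dE$ is invertible at $(p,tv)$ for all $p\in Z$ and $t\in[0,1]$. It is open and star-shaped about $0$. Pull the metric, the measure and $\mathcal L$ back to $Z\times D$. We claim that
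$$\langle\nabla v_a,\nabla v_b\rangle\ \text{ and }\ \mathcal Lv_a\ \text{ do not depend on }p. \tag{4}$$

Since $\Omega$ is dense and $E$ is a local diffeomorphism, Step 2 shows that $E_{v_0}(Z)\subset\Omega$ for a dense set of $v_0\in D$. For such a $v_0$, choose $h\in\mathcal S_j^r$ with independent gradients at one point of $E_{v_0}(Z)$, and hence at all of them. By Step 2, $h\circ E=H(v)$ for a smooth map $H$. Since $h\circ E$ is a submersion, $H$ is invertible near $v_0$. Therefore
$$v=H^{-1}(h\circ E)\quad\text{near }Z\times\{v_0\}. \tag{5}$$
The chain rule expresses the quantities in (4) through $v$, $\langle\nabla h_a,\nabla h_b\rangle\circ E$ and $(\mathcal Lh_a)\circ E$. None of these depends on $p$, by Lemma 4(1) and Step 2. Continuity gives (4) on all of $D$.

Write the pulled-back measure as $J(p,v)\,d\nu_Z(p)\,dv$. The Jacobian $J$ is continuous on $Z\times\mathbb R^r$ and vanishes exactly where $dE$ is singular. By Gauss's lemma, the gradient of $|v|^2/2$ is $R=\sum_av_a\partial_{v_a}$. Taking the divergence on $Z\times D$ gives
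$$-\mathcal L(|v|^2/2)=r+R\log J .$$
The left side does not depend on $p$, by (4). Neither does $J(p,0)$, by the definition of $\nu_Z$. Integrating along rays, we obtain $J(p,v)=J(v)$ for $v\in D$, and by continuity for $v\in\overline D$.

It follows that
$$(p,v)\text{ minimizing}\ \Longrightarrow\ tv\in D\text{ for }0\le t<1. \tag{6}$$
Indeed, suppose that the ray first left $D$ at $t_*<1$. Then $J(q,t_*v)=0$ for some $q$, so $J(p,t_*v)=0$, contradicting (T4). Since $Z$ meets every component, (6) gives $E(Z\times\overline D)=\mathcal N$.

**Step 4: For $v\in\overline D$, the set $E_v(Z)$ lies in one class of $\sim_m$.** For smooth $u$ on $Z\times D$, let $\bar u(v)=\int u(p,v)\,d\nu_Z(p)$. By (4), $\mathcal L$ maps functions of $v$ to functions of $v$. Since $J$ does not depend on $p$, every $\psi\in C_c^\infty(D)$ satisfies
$$\int\overline{\mathcal Lu}\,\psi\,d\mu=\int(\mathcal Lu)\psi\,d\mu=\int u\,\mathcal L\psi\,d\mu=\int\bar u\,\mathcal L\psi\,d\mu=\int(\mathcal L\bar u)\psi\,d\mu .$$
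Thus averaging commutes with $\mathcal L$.

Let $\phi\in\mathcal S_m$ satisfy $\mathcal L\phi=\lambda\phi$, and put $u=\phi\circ E$. Then $u-\bar u$ solves the same equation on $Z\times D$. It vanishes near $Z\times\{0\}$, by the end of Step 2. Each component of $Z\times D$ meets $Z\times\{0\}$, so $u=\bar u$ by (T3). Such eigenfunctions separate classes, by Lemma 1. This proves the claim on $D$, and continuity extends it to $\overline D$.

**Step 5: Regular classes are carried onto regular classes.** Suppose that $v\in D$ and that $E_v(Z)$ meets $G$. By Step 4, it lies in a regular class $Z'$. We show that
$$E_v:Z\to Z'\text{ is a diffeomorphism and }(E_v)_*\nu_Z=\nu_{Z'}. \tag{7}$$

Suppose that $E_v(p)=E_v(q)=x$. By Gauss's lemma and (5), both geodesics arrive at $x$ with velocity $\nabla(\frac12|H^{-1}\circ h|^2)(x)$. They therefore coincide, and $p=q$. So $E_v$ is an injective immersion between compact submanifolds of the same codimension. It maps the components of $Z$ onto distinct components of $Z'$, which gives $n(Z)\le n(Z')$.

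Now let $Z''$ be any regular class. The dense set $E(Z\times D)$ meets a neighborhood of $Z''$ in $G$ on which $n=n(Z'')$. Hence $n(Z)\le n(Z'')$. Exchanging the roles of $Z$ and $Z''$ shows that $n$ is constant on $G$. Consequently $E_v$ is onto $Z'$.

Finally, apply the coarea formula to $(p,v)\mapsto v$. Its Gram determinant is constant on slices, by (4). So the conditional measure on $Z\times\{v\}$ is proportional to $\rho$ times the Riemannian volume of that slice. This conditional measure is also $\nu_Z$, since $J=J(v)$. This proves (7).

**Step 6: The equitable partition.** Let $x,y\in G$, and let $Z$ be the class of $x$. Write $y=E(p,v)$ with $(p,v)$ minimizing. By (6) and (7), $\nu_{E(p,tv)}=(E_{tv})_*\nu_x$ for $t<1$ close to $1$. Letting $t\to1$ gives $\nu_y=(E_v)_*\nu_x$. Hence
$$W_2(\nu_x,\nu_y)\le|v|\le\operatorname{dist}(x,y).$$
Since $G$ is dense, $x\mapsto\nu_x$ extends to $\mathcal N$ and satisfies (E2).

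From now on, fix one regular class $Z$. By (7), density and continuity,
$$\nu_{E(p,v)}=(E_v)_*\nu_Z\qquad\text{for all }(p,v)\in Z\times\overline D .$$
This measure has support $E_v(Z)$. So (E1) holds, and the cells are the sets $E_v(Z)$ with $v\in\overline D$. Each meets every component, because $Z$ does.

For $v\in\overline D$, whether $(p,v)$ is minimizing does not depend on $p$. Indeed, if it is not minimizing, then $E(p,v)=E(p',v')$ for some $v'\in\overline D$ with $|v'|<|v|$. The cells $E_v(Z)$ and $E_{v'}(Z)$ then coincide, so every point of $E_v(Z)$ is within $|v'|$ of $Z$.

Thus $O_Z$ is the diffeomorphic image of a product $Z\times D_1$ with $D_1\subset D$. Since $O_Z$ has full measure,
$$\int\nu_x\,d\mu(x)=\int_{D_1}(E_v)_*\nu_Z\;J(v)\,dv=\mu .$$
This is (E3).

**Step 7: The cells are the classes of $\sim_{m+1}$.** By Step 4, $F$ is constant on cells. By Lemma 2, each cell lies in one class of $\sim_\infty$.

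Conversely, let $x\sim_{m+1}y$, and write $x=E(p,v)$ with $(p,v)$ minimizing. For small $s>0$, the set $Z_s=E_{sv}(Z)$ is a class, by (7). Lemma 4(2) gives
$$\operatorname{dist}(y,Z)=|v|,\qquad\operatorname{dist}(y,Z_s)=\operatorname{dist}(x,Z_s)\le(1-s)|v| .$$
Choose a point $E(q,sv)$ of $Z_s$ nearest to $y$. Follow the normal geodesic from $q$ to this point, and then a shortest path to $y$. The resulting path has length at most $|v|$, so it is minimizing and hence an unbroken geodesic. Therefore $y=E(q,v)$, and $x$ and $y$ lie in the same cell.

So $\sim_{m+1}$ equals $\sim_\infty$. Since $m+1\le3d+2$, the proof is complete. ∎

### C.3 Deduction of Theorems 1 and 2

Suppose that no heat network of depth $3d+2$ separates $x\in\mathcal M$ from $y\in\mathcal M'$. Then $x\sim_{3d+2}y$ by Lemma 1, and $\mathcal N$ is linked at level $3d+1$ by Lemma 4(3). Theorem 4 gives $x\sim_\infty y$. This is Theorem 1(1).

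Suppose next that the pooled outputs of all heat networks of depth $3d+1$ agree. By Lemmas 1 and 4(3), $\mathcal N$ is again linked at level $3d+1$. Theorem 4 then gives statement (3) of Theorem 2. Statement (3) implies (2) by Lemma 2, and (2) implies (1) by Lemmas 1 and 4(3). This proves both Theorem 1(2) and the equivalences in Theorem 2.

The first assertion of Theorem 2 follows from Theorem 4 with $\mathcal N=\mathcal M$, together with Lemma 2. ∎

## Appendix D: The Proof of Theorem 3

Suppose that such an isometry $\tau$ exists. It intertwines the lifted Laplacians. The diffusion on each manifold is the projection of the diffusion on its universal cover. So if the two lifts of $f\in C(\mathcal N)$ correspond under $\tau$, then so do the two lifts of $P_tf$. By induction on $k$, the projections of $z$ and $\tau(z)$ are $\sim_k$-equivalent for all $z$ and $k$.

Conversely, let $x\sim_\infty y$. Either hypothesis excludes the case $r_1=0$, so we may use the objects of Section C.2. Write $x=E(p,v)$ and $y=E(q,v)$, with $p\in Z\cap\mathcal M$, $q\in Z\cap\mathcal M'$ and $v\in\overline D$.

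Regular classes are cells of dimension $d-r$, and their union is dense. Hence (a) forces $r=d$. Under (b), either $r=d$ or $r=1$.

**The case $r=d$.** Regular classes are finite. Let $\varepsilon$ be the smaller of the two injectivity radii. For points $p',q'$ of any one regular class, with normal exponential map $E'$, define
$$\tau_{p',q'}=E'(q',\cdot)\circ E'(p',\cdot)^{-1}\quad\text{on }B(p',\varepsilon).$$
By (4), this map is an isometry. It preserves the density up to a constant, because $J=J(v)$. It also maps each point into its own cell.

Call a local isometry from $\mathcal M$ to $\mathcal M'$ *good* if it maps each point into its own cell. Let $\tau$ be good on $B(z,\delta)$, with $\delta<\varepsilon/2$. Choose $p'\in G\cap B(z,\delta)$ and put $q'=\tau(p')$. Both $\tau$ and $\tau_{p',q'}$ preserve the map $f$ of Step 1 for this class, which is injective near $q'$. So they agree near $p'$ and, being local isometries, on all of $B(z,\delta)$.

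Thus every good germ at $z$ extends uniquely to a good map on $B(z,\varepsilon/2)$. The good germs therefore form a covering space of $\mathcal M$. It follows that the germ of $\tau_{p,q}$ extends to a local isometry from the universal cover of $\mathcal M$ to $\mathcal M'$.

The domain is complete, so this map is a covering, and it lifts to an isometry of universal covers. It preserves the signal. The ratio of the densities is locally constant, hence constant. Finally, it sends a lift of the geodesic $E(p,tv)$ to a lift of $E(q,tv)$, and so a lift of $x$ to a lift of $y$.

**The case $d=2$, $r=1$, with constant densities.** Here $D=(-a,b)$ with $a,b\in(0,\infty]$. Parametrize the closed curves of $Z$ through $p$ and $q$ by arclength as $c_1(s)$ and $c_2(s)$, $s\in\mathbb R$, starting at $p$ and $q$. Put $e_i(s,t)=E(c_i(s),t)$.

The points $e_1(s,t)$ and $e_2(s,t)$ lie in the same cell. By Gauss's lemma and Step 3, both maps pull the metric back to
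$$dt^2+Y(t)^2ds^2\quad\text{on }\mathbb R\times D,\qquad Y=J/J(0).$$
The function $Y$ is the length of a nonzero Jacobi field. At a finite endpoint of $D$, it vanishes with nonzero one-sided derivative.

If $D=\mathbb R$, this metric is complete. Then $e_1$ and $e_2$ are universal coverings from the same surface, and we are done.

Otherwise we may assume $b<\infty$. Then $e_i(\cdot,b)$ is a single point $o_i$, and the unit vector $-\partial_te_i(s,b)$ rotates with constant speed $|Y'(b)|>0$. Identify the tangent planes at $o_1$ and $o_2$ by the linear isometry that matches these vectors for every $s$. On the disc of radius $a+b$, the maps $\exp_{o_1}$ and $\exp_{o_2}$ are then local diffeomorphisms that pull back the same metric and the same signal. If $a=\infty$, both are universal coverings, and we are again done.

If $a<\infty$, all geodesics from $o_i$ meet in one point at time $a+b$. The map from initial to final direction is a local diffeomorphism of circles, since $Y'(-a)\ne0$. It is injective, because a geodesic is determined by its final velocity.

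Collapse the boundary of the closed disc to a point. Each $\exp_{o_i}$ then induces a local homeomorphism from the resulting sphere, and hence a universal covering. The two pulled-back metrics agree away from one point, so they define the same distance function. The resulting distance-preserving map between the covers is a smooth isometry, by the Myers–Steenrod theorem.

In each case, the points $e_1(0,v)=x$ and $e_2(0,v)=y$ have corresponding lifts. ∎

## Appendix E: The Proof of Corollary 1

Network outputs are continuous functions of $(F,x)$ on the compact space $\mathcal K\times\mathcal M$. Let $\mathcal B$ be the uniform closure of the outputs of heat networks of depth $3d+2$. It is a vector space containing the constants.

A product of two outputs is a continuous function of finitely many pre-activations of the last layer. Affine combinations of pre-activations are again pre-activations. By Leshno et al. (1993), the product lies in $\mathcal B$, so $\mathcal B$ is an algebra. By Stone–Weierstrass, $\mathcal B$ contains every continuous function that agrees on all pairs $(F,x)$, $(F',y)$ that $\mathcal B$ does not separate.

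By Theorem 1, every network agrees on such pairs. This proves (1).

On $S^2$, such a pair satisfies $F'\circ\tau=F$ and $\tau(x)=y$ for some $\tau\in O(3)$. For nonconstant $F$, this is Theorem 3(b). If $F$ is constant, then $F'$ is the same constant by Lemma 4(3), and any rotation sending $x$ to $y$ will do. Every equivariant operator therefore agrees on the pair, which proves (2). ∎

## Appendix F: The Proof of Proposition 1

Give each vertex a type in $\{1,2,3\}$. The type of a vertex determines the types of its children by the rules
$$1\to(1,1,3,3),\qquad2\to(1,2,2,3),\qquad3\to(2,2,2,2).$$
Whatever the type of a vertex, its sixteen grandchildren include exactly $4$, $8$ and $4$ vertices of the three types. Leaves have height zero and carry their type as the signal. All other vertices carry $0$. We compare the trees whose roots have types $1$ and $3$.

Let $\mathcal V_\ell$ consist of the functions on the two trees whose value at $x$ depends only on the height of $x$ and on the types of its ancestors of height at most $\ell$. Here each vertex counts as its own ancestor and descendant. The signal lies in $\mathcal V_0$, and pointwise operations preserve $\mathcal V_\ell$. We claim that $w(L)\mathcal V_\ell\subset\mathcal V_{\ell+1}$, where $L$ is the graph Laplacian.

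The matrix $w(L)$ commutes with the automorphisms of the tree. So its $(x,z)$ entry depends only on the heights of $x$, $z$ and their lowest common ancestor. For $u\in\mathcal V_\ell$, let $s(y,i)$ be the sum of $u$ over the descendants of $y$ at height $i$. Then $w(L)u(x)$ is a linear combination of the $s(y,i)$ over ancestors $y$ of $x$, with coefficients that depend only on heights. There are two cases.

- If $y$ has height at most $\ell+1$, then $s(y,i)$ is determined by the heights and by the types of the ancestors of $x$ of height at most $\ell+1$.
- If $y$ has height at least $\ell+2$, then $s(y,i)$ depends only on the heights and on the number of descendants of $y$ of each type at height $\ell$. By the count of grandchildren, these numbers depend only on the height of $y$.

This proves the claim. Outputs of depth less than $h$ therefore lie in $\mathcal V_{h-1}$, and they agree at the two roots.

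Conversely, suppose that the indicators $u_1,u_2,u_3$ of the three types at height $\ell$ are outputs of depth $\ell$. This holds for $\ell=0$. At vertices of other heights, $-Lu_i$ counts the neighbors of height $\ell$ and type $i$. The vertices of height $\ell+1$ are those with four such neighbors in total, and the three counts reveal their types. On a finite set the approximation of Leshno et al. (1993) is exact, so one more layer computes the indicators at height $\ell+1$. Hence a network of depth $h$ recovers the type of the root. ∎
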